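# THE BEST CONVERGENCE RATE OF PROJECTION METHODS FOR AFFINE VARIATIONAL INEQUALITIES WITH RANDOM EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A projection method replaces an asymmetric variational inequality by strictly convex quadratic programs on the same feasible set. We determine the least error attainable in this way for a known affine function $Jf+b$, when the feasible set is defined by $m$ Gaussian linear equations in $\mathbb R^n$ and is accessible only through such programs. The number $N$ of steps is fixed, $n\to\infty$, the ratio $m/n$ stays away from $0$ and $1$, and $J$ is uniformly bounded and uniformly positive definite. With probability tending to one, every method has relative error at least an explicit multiple of $r^N$, up to $o(1)$, where $r=r(J,m)$ is given by a trace formula. The bound holds even if the method is randomized, chooses its metrics adaptively with arbitrary condition numbers, and solves $n^{1/8}$ programs in parallel at each step. It is attained with one program per step, by Dafermos' iteration with a suitable metric and a linear correction.

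## 1. Introduction.

Let $\mathscr K\subset\mathbb R^n$ be nonempty, closed and convex, and let $J$ be a positive definite matrix, in general nonsymmetric. The affine variational inequality problem is

$$h\in\mathscr K,\qquad \langle Jh+b,f-h\rangle\ge0,\qquad\forall f\in\mathscr K. \tag{1.1}$$

The subscripts $s$ and $a$ will denote the symmetric and skew-symmetric parts of a matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

Projection methods approach $h$ through *subproblems*

$$x\in\mathscr K,\qquad\langle Gx+v,f-x\rangle\ge0,\qquad\forall f\in\mathscr K, \tag{1.2}$$

with $G$ symmetric positive definite. Each subproblem is a convex quadratic program. Dafermos [6] takes $v=\rho(Jf^k+b)-Gf^k$ and $f^{k+1}=x$. Zanni [18] showed that $G=J_s$ and $\rho=(1+\tau^2)^{-1}$ give the convergence factor

$$\tilde\lambda=\frac{\tau}{\sqrt{1+\tau^2}},\qquad \tau=\|J_s^{-1/2}J_aJ_s^{-1/2}\|\le K(J_s)\,d_{J,J_s}. \tag{1.3}$$

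Here $K(J_s)$ is the condition number of $J_s$ and $d_{J,J_s}=\|J_a\|/\|J_s\|$; the number $1+\tau^2$ is called $\|B\|^2$ in [18]. That paper tests the choice on problems with prescribed spectra and randomly generated constraints. We ask how small the error can be made on randomly constrained problems, if the subproblems may be chosen and combined in any way.

The closest results on the limits of iterative methods are of three kinds.

(i) Lower bounds on the number of matrix-vector products needed to solve a linear system are known for deterministic methods [12] and for randomized ones [3],[5],[7],[14].

(ii) First-order methods with the best average error have been found for random symmetric and normal matrices [8],[13].

(iii) Message passing has been proved optimal among first-order methods for several random estimation problems [4],[9].

In all these works the unknown matrix is applied to a vector chosen by the method. When $\mathscr K$ is a subspace, this corresponds to (1.2) with $G=I$. A free choice of $G$ is much more powerful: one subproblem solves any symmetric instance of (1.1), however ill-conditioned. We know of no earlier lower bound for randomized or parallel methods with this freedom.

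We work under the following hypothesis.

**(H)** *The dimension $n$ tends to infinity. The data $J$, $b\ne0$ and $m$ are deterministic, depend on $n$, and satisfy*

$$\langle Jf,f\rangle\ge\alpha\|f\|^2\quad\forall f,\qquad\|J\|\le\Lambda,\qquad\delta\le\beta:=m/n\le1-\delta,$$

*with fixed positive $\alpha,\Lambda,\delta$. The feasible set is $\mathscr K=\{f:Af=0\}$, where the $m\times n$ matrix $A$ has independent standard Gaussian entries.*

Thus $\mathscr K$ is a uniformly distributed subspace. Constraints $Af=A\bar f$, with a given point $\bar f$, reduce to this case by translation.

A *method with $N$ steps and width $p$* knows $J$, $b$, $m$ and a random seed independent of $A$. At each step it chooses $p$ pairs $(G,v)$ and then receives the exact solutions of the corresponding subproblems. At the end it returns a vector $\hat f\in\mathbb R^n$. Its choices and its output are arbitrary measurable functions of what it knows at the time. It has no other access to $\mathscr K$.

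Define $\omega>0$ and $M$ by

$$M=\omega(J+\omega I)^{-1},\qquad\operatorname{tr}M=m, \tag{1.4}$$

and set, with the convention $0^0=1$,

$$r=\frac{\|M_a\|_F}{\sqrt{m-\|M_s\|_F^2}},\qquad\mathcal E_N=\frac{\|M\|_F}{\sqrt m}\,r^N. \tag{1.5}$$

We prove that, under (H), for fixed $N$ and $1\le p\le n^{1/8}$, the least attainable relative error $\|\hat f-h\|/\|h\|$ is $\mathcal E_N+o(1)$ in probability. It is attained with the metric

$$G_*=J_s+J_a^t(J_s+\omega I)^{-1}J_a. \tag{1.6}$$

Section 2 studies what the subproblems reveal about $\mathscr K$. Its main point is that a certain derivative of any combination of their solutions is symmetric up to a matrix of low rank. This property survives normalization, so it also controls arbitrarily small differences between solutions. Section 3 proves the lower bound and its attainment. Section 4 compares $r$ with $\tilde\lambda$, in particular on the test matrices of [18].

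Several tools are borrowed. Lemma 2.1 is a formula of Kac–Rice type [1]. Bounding derivatives by counting zeros along circles follows Kane [10]. Lemma 3.2 is a form of asymptotic freeness [16], proved by the conditioning technique of [2]. Centering by a trace condition, as in (1.4), is the principle of orthogonal message passing [11]. Linear corrections after a projection appear, for example, in [15].

## 2. On the information supplied by the subproblems.

We write $P_V$ for the orthogonal projector onto a subspace $V$, and $P=P_{\mathscr K}$. Since $\mathscr K$ is a subspace, (1.2) means

$$x\in\mathscr K,\qquad y:=Gx+v\in\mathscr K^\perp.$$

We call $(x,y)$ the *answer* to $(G,v)$. If the columns of $Z$ are an orthonormal basis of $\mathscr K$, then

$$x=-\Gamma v,\qquad\Gamma=Z(Z^tGZ)^{-1}Z^t.$$

We put $\Delta_G(\mathscr K)=\det(Z^tGZ)>0$. Note that the answer to $(I,-u)$ is $(Pu,Pu-u)$.

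A *record* of length $T$ consists of a seed and the answers to $T$ subproblems, each chosen as a measurable function of the seed and the earlier answers. Let $X$ and $Y$ be the spans of its vectors $x$ and $y$, respectively. We call $X+Y$ the *span* of the record. Throughout this section $1\le T\le\frac14\min\{m,n-m\}$.

Let $\mathscr G(X,Y)$ be the set of subspaces $\mathscr K$ of dimension $n-m$ with $X\subset\mathscr K\subset Y^\perp$. The orthogonal group of $H=(X+Y)^\perp$ acts transitively on this set. Its invariant probability is called the uniform law.

**Lemma 2.1.** *Given a record of length at most $T$, the subspace $\mathscr K$ has a density with respect to the uniform law on $\mathscr G(X,Y)$. This density is a constant times a product of at most $T$ functions $\Delta_{G_i}$.*

*Proof.* By induction and Bayes' formula, it suffices to consider one fixed subproblem $(G,v)$, with $\mathscr K$ uniform on $\mathscr G(X,Y)$. If $v\in GX+Y$, the answer lies in $X\times Y$ and does not depend on $\mathscr K$, so nothing changes.

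Suppose $v\notin GX+Y$. If $x\in X$, then $x$ is the minimizer $x_0$ of the quadratic objective on $X$, and $\mathscr K$ is orthogonal to the fixed vector $Gx_0+v\in X^\perp\setminus Y$. If $y\in Y$, then $\mathscr K$ contains the minimizer on $Y^\perp$, which is a fixed vector outside $X$. Both events have probability zero.

Let $\pi_{x,y}$ be the probability on $\mathscr G(X+\mathbb Rx,Y+\mathbb Ry)$ with density proportional to $\Delta_G$. We must show that

$$\mathbb E\,\Phi(\mathscr K,x,y)=\mathbb E\int\Phi(\mathscr K',x,y)\,\pi_{x,y}(d\mathscr K') \tag{2.1}$$

for every bounded continuous $\Phi$.

Give $v$ the Lebesgue measure. For fixed $\mathscr K$, the linear map $(x,y)\mapsto v=y-Gx$ on $\mathscr K\times\mathscr K^\perp$ is block triangular, with determinant $\pm\Delta_G(\mathscr K)$. Hence

$$d\mathscr K\,dv=\Delta_G(\mathscr K)\,d\mathscr K\,dx\,dy,$$

where $dx$ and $dy$ are the Lebesgue measures of $\mathscr K$ and $\mathscr K^\perp$.

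The measure $d\mathscr K\,dx\,dy$ is invariant under the orthogonal group of $H$. The stabilizer of $(x,y)$ is transitive on $\mathscr G(X+\mathbb Rx,Y+\mathbb Ry)$. Under this measure, therefore, $\mathscr K$ is uniform on that set given $(x,y)$. Since $v$ is a function of $(x,y)$, (2.1) follows for almost every $v$. By dominated convergence and the second paragraph, both sides of (2.1) are continuous at every $v\notin GX+Y$. □

We now fix $X$, $Y$ and a density $\varphi$ as in Lemma 2.1. Expectations under the uniform law and under $\varphi$ are denoted by $\mathbb E_0$ and $\mathbb E$. In the next two lemmas, $c$ and the implied constants are absolute. Fix a unit vector $u\in H$ and put

$$n'=\dim H\ge n/2,\qquad P'=P_{\mathscr K\cap H},\qquad\nu=\frac{\operatorname{tr}P'}{n'},\qquad\xi=P'u-\nu u.$$

Then $\|\xi\|\le1$.

For $e\in H$ let $W_e=eu^t-ue^t$. For a map $\psi$ on $\mathscr G(X,Y)$, let $D_e\psi$ be the derivative of $\psi(\exp(\theta W_e)\mathscr K)$ at $\theta=0$. If $\psi$ is scalar or vector valued, $D\psi$ denotes the linear map $e\mapsto D_e\psi$, extended by zero on $H^\perp$.

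Let $O_\theta$ be the rotation by $\theta$ in a plane of $H$. We can choose $Z$ so that all but two of its columns are orthogonal to that plane. Replacing $Z$ by $O_\theta Z$ and using Cramer's rule, we find:

(2.2) *Along $O_\theta\mathscr K$, the quantities $\Delta_G$, $\Delta_Gx$ and $\Delta_Gy$ are trigonometric polynomials of degree at most $4$.*

In particular $\varphi$ has degree at most $4T$. Also, $\xi$ has degree at most $2$.

We call a bounded map $\psi:\mathscr G(X,Y)\to\mathbb R^n$ *admissible* if it is smooth on an open set $\mathscr O$ of full measure and has the following property. For every $\mathscr K\in\mathscr O$ and every plane of $H$, the function $\psi(O_\theta\mathscr K)$ equals, except at finitely many angles, a vector trigonometric polynomial divided by a scalar one, both of degree at most $10T$.

**Lemma 2.2.** *If $\psi$ is admissible and $\eta\in[0,1]$, then*

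$$\mathbb E_0\|D(\varphi\psi)\|_F\le c\,T^3\sqrt n\,\sup\|\psi\|, \tag{2.3}$$

$$n'\,\mathbb E\langle\xi,\psi\rangle=-\mathbb E_0\operatorname{tr}\big(D(\varphi\psi)(P'-\eta P_H)\big). \tag{2.4}$$

*Proof.* Along a circle $O_\theta\mathscr K$, the map $\varphi\psi$ is a quotient of trigonometric polynomials of degree at most $k=14T$. The quotient is bounded, so its singularities are removable.

Its values lie in a space of dimension at most $2k+1$. In an orthonormal basis of that space, each coordinate is constant or takes every value at most $2k$ times. The length of the curve is therefore at most

$$4k(2k+1)\max_\theta\varphi\,\sup\|\psi\|.$$

The Fourier coefficients of a nonnegative function are bounded by its mean, so $\max_\theta\varphi$ is at most $2k+1$ times the mean of $\varphi$ on the circle. Averaging over $\mathscr K$, and using invariance and $\mathbb E_0\varphi=1$, we get

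$$\mathbb E_0\|D_e(\varphi\psi)\|\le c\,T^3\|e\|\sup\|\psi\|.$$

Now average over a standard Gaussian $e\in H$. For any linear map $L$ on $H$, the mean of $\|Le\|$ is at least $\sqrt{2/\pi}\,\|L\|_F$. This gives (2.3).

Let $e_1,\dots,e_{n'}$ be an orthonormal basis of $H$. From $D_eP'=W_eP'-P'W_e$ we obtain

$$\sum_j(D_{e_j}P')e_j=(P'u-n'\nu u)-(P'u-n'P'u)=n'\xi.$$

The function $D_{e_j}\langle(P'-\eta P_H)e_j,\varphi\psi\rangle$ is integrable by (2.3). Its integral vanishes on almost every orbit of $\exp(\theta W_{e_j})$, so its uniform mean is zero. Summing over $j$ gives (2.4). □

**Lemma 2.3.** *Suppose $\vartheta:=T^{7/2}n^{-1/2}\le1$.*

(i) *For every fixed matrix $Q$ with $\|Q\|\le1$,*

$$\mathbb E\Big(\langle\xi,Q\xi\rangle-\nu(1-\nu)\frac{\operatorname{tr}(QP_H)}{n'}\Big)^2\le c\,\vartheta^{1/2}.$$

(ii) *Let $V'$ be the span of the answers $x_i,y_i$ to at most $T$ fixed subproblems. For every fixed skew-symmetric $S$ with $\|S\|\le1$,*

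$$\mathbb E\|P_{V'}S\xi\|^2\le c\,\vartheta.$$

*Proof.* (i) With a constant $\psi$, (2.3) gives $\mathbb E_0\|D\varphi\|\le cT^3\sqrt n$. For smooth admissible $\psi$, (2.4) thus becomes

$$\mathbb E\langle\xi,\psi\rangle=-\frac1{n'}\mathbb E\operatorname{tr}\big(D\psi\,(P'-\eta P_H)\big)+O(\vartheta\sup\|\psi\|). \tag{2.5}$$

Direct differentiation gives

$$D\xi=(\nu P_H-P')+\langle u,\xi\rangle P_H+P'uu^t-uu^tP'.$$

For $\psi=\langle u,\xi\rangle u$, the matrix $D\psi$ has rank at most one and bounded norm. Hence $\mathbb E\langle u,\xi\rangle^2\le c\vartheta$.

Next let $\chi$ be the quantity squared in (i), and take $\psi=\chi Q\xi$ and $\eta=1-\nu$. Since

$$(\nu P_H-P')(P'-(1-\nu)P_H)=-\nu(1-\nu)P_H,$$

the trace in (2.5) equals

$$-\chi\,\nu(1-\nu)\operatorname{tr}(QP_H)+O\big(n|\langle u,\xi\rangle|+1\big).$$

It follows that $\mathbb E\chi^2\le c\,\mathbb E|\langle u,\xi\rangle|+c\vartheta$, which proves (i).

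(ii) The space $V'$ is the orthogonal sum of $X'=\operatorname{span}\{x_i\}$ and $Y'=\operatorname{span}\{y_i\}$. Put $g=P_{X'}S\xi$, so that $\|g\|\le1$.

The $x_i$ are analytic functions on the connected manifold $\mathscr G(X,Y)$. Hence the set $\mathscr O$ where $\dim X'$ is maximal is open and has full measure. At a point of $\mathscr O$, choose a basis of $X'$ among the vectors $\Delta_{G_i}x_i$, and let $F$ be the matrix with these columns. The formula $P_{X'}=F(F^tF)^{-1}F^t$ and (2.2) show that $g$ is admissible.

We now differentiate an answer. We have

$$D_ex-W_ex\in\mathscr K,\qquad D_ey-W_ey\in\mathscr K^\perp,\qquad D_ey=GD_ex.$$

Since $\Gamma G$ is the identity on $\mathscr K$ and $\Gamma$ vanishes on $\mathscr K^\perp$,

$$D_ex=(I-\Gamma G)W_ex+\Gamma W_ey. \tag{2.6}$$

For $e\in\mathscr K\cap H$ we have $(I-\Gamma G)e=0$ and $\langle e,y\rangle=0$. Also $\Gamma P'=\Gamma-\Gamma P_X$. Therefore

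$$Dx\,P'=\langle u,y\rangle(\Gamma-\Gamma P_X)-(I-\Gamma G)u\,x^tP'.$$

Locally on $\mathscr O$ we can write $\varphi g=\sum_ia_ix_i$ with smooth scalar coefficients $a_i$. Then $L=D(\varphi g)P'$ has the form

$$L=\Sigma-\Sigma P_X-\sum_ia_i(I-\Gamma_iG_i)u\,x_i^tP'+\sum_ix_i(Da_i)P',\qquad\Sigma=\sum_ia_i\langle u,y_i\rangle\Gamma_i.$$

The matrix $\Sigma$ is symmetric, and each of the other three terms has rank at most $T$. Thus $L_a$ has rank at most $6T$, whatever the size of the coefficients. Since $S$ is skew-symmetric,

$$|\operatorname{tr}(S^tL)|=|\operatorname{tr}(S^tL_a)|\le\sqrt{6T}\,\|L_a\|_F\le\sqrt{6T}\,\|D(\varphi g)\|_F.$$

Apply (2.4) with $\psi=S^tg$ and $\eta=0$, and then (2.3) with $\psi=g$. As $\langle\xi,S^tg\rangle=\|g\|^2$, we obtain $\mathbb E\|g\|^2\le c\vartheta$.

For $Y'$ we take $\eta=1$ and use $P''=P_H-P'$. The matrix $\Gamma'=G-G\Gamma G$ is symmetric and vanishes on $\mathscr K$, and (2.6) gives

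$$Dy\,P''=\langle u,x\rangle(\Gamma'-\Gamma'P_Y)-G\Gamma u\,y^tP''.$$

The same argument then yields $\mathbb E\|P_{Y'}S\xi\|^2\le c\vartheta$. □

From now on, $\simeq$ means that the norm of the difference tends to zero in probability. *Bounded* means bounded by a deterministic constant independent of $n$. We set

$$\kappa=\sqrt{\beta(1-\beta)},\qquad R=\frac{P-(1-\beta)I}{\kappa},\qquad\text{so that}\qquad R^{-1}=\frac{P-\beta I}{\kappa}.$$

**Theorem 2.4.** *Assume* (H), *and consider a record of length $O(n^{1/8})$ with span $V$. Let the vectors $u,g$, the matrix $Q$ and the skew-symmetric matrix $S$ be bounded and determined by the record. Suppose $P_Vu\simeq0$.*

(i) *We have $\langle Ru,QRu\rangle\simeq\|u\|^2\operatorname{tr}Q/n$. In particular $\langle Ru,g\rangle\simeq0$, and $QRu\simeq0$ if $Q$ has rank $o(n)$.*

(ii) *Take $O(n^{1/8})$ further subproblems, all determined by the record, and let $V'$ be spanned by $V$ and their answers. Then $P_{V'}SRu\simeq0$.*

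*Proof.* Condition on the record and use Lemma 2.1. Form $\xi$ from the unit vector in the direction of $P_Hu$, or from any unit vector of $H$ if $P_Hu=0$. Since $\nu=1-\beta+o(1)$, we have $Ru\simeq\kappa^{-1}\|u\|\xi$.

Lemma 2.3 applies with $\vartheta=O(n^{-1/16})$, uniformly in the record. This gives the first assertion of (i). The other two follow on replacing $Q$ by $gg^t$ and by $Q^tQ$. For (ii), include the old subproblems among the fixed ones; their answers are constant on $\mathscr G(X,Y)$. □

## 3. On the best convergence rate.

We assume (H) and, by scaling, $\|b\|=1$. Constants may now depend on $\alpha$, $\Lambda$, $\delta$ and $N$.

**Lemma 3.1.** *Equation* (1.4) *has a unique solution $\omega$, and $\alpha\delta\le\omega\le\Lambda/\delta$. Moreover,*

$$M^tJ_sM=\omega(M_s-M^tM),\qquad M^tJ_aM=-\omega M_a,\qquad M_s=\omega(G_*+\omega I)^{-1}. \tag{3.1}$$

*The number $(m-\|M\|_F^2)/n$ is bounded below by a positive constant. The matrices $M$, $P-M$ and $P-M_s$ have bounded inverses.*

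*Proof.* An eigenvalue $x+iy$ of $J$ has $x>0$. Its contribution to $\operatorname{tr}M$ has real part

$$\Big(\frac{x+\omega}{\omega}+\frac{y^2}{\omega(x+\omega)}\Big)^{-1},$$

which increases strictly from $0$ to $1$. This proves existence and uniqueness. The bounds on $\omega$ follow from $\beta\le\|M\|\le\omega/\alpha$ and $1-\beta\le\|I-M\|\le\Lambda/\omega$. In particular $M^{-1}$ is bounded.

The first two identities are the symmetric and skew-symmetric parts of $M^tJM=\omega(M^t-M^tM)$. The first gives

$$\omega M_s^{-1}=(J+\omega I)(J_s+\omega I)^{-1}(J^t+\omega I)=G_*+\omega I.$$

It also shows that $M_s-M^tM$ is uniformly positive definite. Taking the trace gives the bound on $m-\|M\|_F^2$.

Finally, $I-(2M-I)^t(2M-I)=4(M_s-M^tM)$. Hence $\|2M_s-I\|\le\|2M-I\|\le1-c$ with $c>0$. Since $2P-I$ is orthogonal, $P-M$ and $P-M_s$ have bounded inverses. □

Put $\zeta=(J+\omega I)h+b$. As $h\in\mathscr K$ and $Jh+b\in\mathscr K^\perp$, we have $P\zeta=\omega h=M(\zeta-b)$. Equivalently,

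$$(R^{-1}-U_s-U_a)\zeta=u_\emptyset,\qquad U_s=\frac{M_s-\beta I}{\kappa},\quad U_a=\frac{M_a}{\kappa},\quad u_\emptyset=-\frac{Mb}{\kappa}. \tag{3.2}$$

By (1.4), the matrices $I,U_s,U_a$ are pairwise orthogonal in the trace inner product. Let $\sigma_i=\|U_i\|_F/\sqrt n$ for $i=s,a$. Then

$$1-\sigma_s^2-\sigma_a^2=\frac{m-\|M\|_F^2}{n\kappa^2},\qquad r^2=\frac{\sigma_a^2}{1-\sigma_s^2}. \tag{3.3}$$

Thus $\sigma_s^2+\sigma_a^2\le\gamma^2$ for a constant $\gamma<1$, and $r<1$.

We shall expand $\zeta$ over the finite words $w$ in the letters $s,a$. Starting from the empty word, define

$$z_w=Ru_w,\qquad u_{iw}=U_iz_w,\qquad\varsigma_\emptyset=\|u_\emptyset\|,\qquad\varsigma_{iw}=\sigma_i\varsigma_w.$$

Let $|w|$ be the length of $w$ and $a(w)$ the number of its letters $a$. For each fixed word, $u_w$ and $z_w$ are bounded.

It suffices to prove our limit statements along subsequences on which $\sigma_s$ and $\sigma_a$ converge, so we assume that they do. A word is *null* if it contains a letter $i$ with $\sigma_i\to0$. For every other word, $\varsigma_w$ stays away from zero.

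**Lemma 3.2.** *For fixed words $w\ne w'$, and bounded deterministic $Q$ and $g$,*

$$\langle z_w,Qz_w\rangle\simeq\varsigma_w^2\frac{\operatorname{tr}Q}{n},\qquad\langle z_w,Qz_{w'}\rangle\simeq0,\qquad\langle z_w,g\rangle\simeq0.$$

*Proof.* List the words that are not null in order of nondecreasing length. Suppose the assertions hold for those preceding $w$. Consider the record of the subproblems $(I,-u_{w'})$ for these preceding words. It determines $u_w$, and its span $V$ is generated by the corresponding $u_{w'}$ and $z_{w'}$.

Apart from $u_\emptyset$, these generators and $u_w$ have the form $Qz_{w''}$, with $Q\in\{I,U_s,U_a\}$ and $w''$ preceding $w$. The pairs $(Q,w'')$ are distinct. By the induction hypothesis, all these vectors are asymptotically orthogonal, their norms stay away from zero, and $\|u_w\|\simeq\varsigma_w$. Hence $P_Vu_w\simeq0$, and Theorem 2.4(i) gives the assertions for $w$.

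If $w$ is null, let $iw'$ be its shortest null suffix. Then $\|u_{iw'}\|\simeq\sigma_i\varsigma_{w'}\to0$. So $z_w\simeq0$, and the assertions are immediate. □

Fix a truncation length $\ell$. We write $\approx$ when the difference has norm at most $c\gamma^\ell+o(1)$. Here $c$ does not depend on $\ell$, and $o(1)$ tends to zero in probability for each fixed $\ell$. Put

$$g_k=\omega^{-1}M\sum_{|w|<\ell,\ a(w)\ge k}z_w.$$

**Lemma 3.3.** *We have $h\approx g_0-\omega^{-1}Mb$ and $\|g_N\|\approx\mathcal E_N\|h\|$. With probability tending to one, $\|h\|$ exceeds a positive constant.*

*Proof.* The sum of $\varsigma_w^2$ over the words of length $\ell$ is at most $\varsigma_\emptyset^2\gamma^{2\ell}$. By Lemma 3.2, for any set $\mathscr W$ of such words,

$$\sum_{w\in\mathscr W}u_w=R^{-1}\sum_{w\in\mathscr W}z_w\approx0. \tag{3.4}$$

The definitions give

$$(R^{-1}-U_s-U_a)\sum_{|w|<\ell}z_w=u_\emptyset-\sum_{|w|=\ell}u_w.$$

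The matrix on the left is $(P-M)/\kappa$, which has a bounded inverse. Comparing with (3.2), we get $\zeta\approx\sum_{|w|<\ell}z_w$. This is the first assertion.

The words with exactly $j$ letters $a$ have total weight

$$\sum_{a(w)=j}\varsigma_w^2=\frac{\varsigma_\emptyset^2\,\sigma_a^{2j}}{(1-\sigma_s^2)^{j+1}}.$$

The sum over $j\ge k$ is $\varsigma_\emptyset^2r^{2k}/(1-\sigma_s^2-\sigma_a^2)$. Lemma 3.2 and (3.3) therefore give

$$\|g_k\|\approx\frac{\|Mb\|}{\omega}\,\frac{\|M\|_F\,r^k}{\sqrt{m-\|M\|_F^2}}.$$

Since $\langle g_0,Mb\rangle\simeq0$, we also obtain

$$\|h\|\approx\frac{\|Mb\|}{\omega}\,\frac{\sqrt m}{\sqrt{m-\|M\|_F^2}}.$$

The remaining assertions follow from these two formulas. □

The next lemma shows that each letter $a$ costs one step.

Fix a method with $N$ steps and width at most $n^{1/8}$. For $0\le k\le N$, let $\mathscr F_{k,w}$ be the record made of its seed, its first $k$ steps, and the subproblems $(I,-u_{w'})$ for all proper suffixes $w'$ of $w$. This record has length $O(n^{1/8})$ and determines $u_w$. Let $V_{k,w}$ be its span.

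**Lemma 3.4.** *If $a(w)\ge k$, then $P_{V_{k,w}}u_w\simeq0$.*

*Proof.* We use induction on $|w|$, for all $k$ simultaneously. For the empty word, $k=0$ and the span is $\{0\}$. For a null word, $u_w\simeq0$. So let $w=iw'$ be a word that is not null, and note that

$$V_{k,w}=V_{k,w'}+\mathbb Ru_{w'}+\mathbb Rz_{w'}.$$

Suppose first that $a(w')\ge k$. By the induction hypothesis, Theorem 2.4(i) applies to $\mathscr F_{k,w'}$ and $u_{w'}$. That record determines $V=V_{k,w'}+\mathbb Ru_{w'}$, and $\operatorname{tr}U_i=0$. Hence

$$P_Vz_{w'}\simeq0,\qquad P_VU_iz_{w'}\simeq0,\qquad\langle z_{w'},U_iz_{w'}\rangle\simeq0.$$

As $\|z_{w'}\|\simeq\varsigma_{w'}$ stays away from zero, the projection of $u_w=U_iz_{w'}$ onto $V+\mathbb Rz_{w'}$ tends to zero in probability.

Otherwise $i=a$ and $a(w')=k-1$. The record $\mathscr F_{k-1,w'}$ determines all the subproblems of step $k$, and also $(I,-u_{w'})$. Adding their answers to its span produces exactly $V_{k,w}$. By the induction hypothesis, we may apply Theorem 2.4(ii) with $u=u_{w'}$ and $S=U_a$. This gives the assertion. □

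**Theorem 3.5.** *Assume* (H), *and fix $N\ge0$ and $\varepsilon>0$. For every sequence of methods with $N$ steps and width at most $n^{1/8}$,*

$$\mathbb P\Big(\frac{\|\hat f-h\|}{\|h\|}\ge\mathcal E_N-\varepsilon\Big)\longrightarrow1.$$

*Proof.* From $\langle Jh+b,h\rangle=0$ we get $\|h\|\le1/\alpha$. Projecting $\hat f$ onto the ball of that radius cannot increase the error, so we may assume that $\hat f$ is bounded.

Let $a(w)\ge N$. The record $\mathscr F_{N,w}$ determines $\hat f$, so Lemma 3.4 and Theorem 2.4(i) give $\langle z_w,M^t\hat f\rangle\simeq0$. Thus $\langle g_N,\hat f\rangle\simeq0$. By Lemma 3.2, $g_N$ is also asymptotically orthogonal to $g_0-g_N$ and to $Mb$. Consequently

$$\|g_0-\omega^{-1}Mb-\hat f\|^2\ge\|g_N\|^2-o(1).$$

Lemma 3.3 now yields

$$\|h-\hat f\|\ge\mathcal E_N\|h\|-c\gamma^\ell-o(1).$$

We divide by $\|h\|$ and choose $\ell$ large enough. □

To attain the bound, start from $f^0=-(J+\omega I)^{-1}b$ and iterate

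$$\begin{aligned}
&x^k\in\mathscr K,\qquad\langle Jf^k+b+G_*(x^k-f^k),f-x^k\rangle\ge0,\quad\forall f\in\mathscr K,\\
&f^{k+1}=x^k-(J_s+\omega I)^{-1}J_a(x^k-f^k).
\end{aligned} \tag{3.5}$$

The first line is Dafermos' step with $G=G_*$ and $\rho=1$. The second involves only the known matrix $J$.

**Theorem 3.6.** *Assume* (H). *For every fixed $N\ge0$, the iteration* (3.5) *satisfies*

$$\frac{\|f^N-h\|}{\|h\|}-\mathcal E_N\longrightarrow0\quad\text{in probability.}$$

*Proof.* Put $\zeta^k=(J+\omega I)f^k+b$, so that $\zeta^0=0$. Since

$$(J+\omega I)\big(I-(J_s+\omega I)^{-1}J_a\big)=G_*+\omega I,$$

the second line of (3.5) gives

$$\zeta^{k+1}-\zeta^k=(G_*+\omega I)(x^k-f^k).$$

It follows that $\zeta^{k+1}-\omega x^k=Jf^k+b+G_*(x^k-f^k)$, which lies in $\mathscr K^\perp$. Using (3.1), we obtain

$$P\zeta^{k+1}=\omega x^k=\omega f^k+M_s(\zeta^{k+1}-\zeta^k)=M_s\zeta^{k+1}+M_a\zeta^k-Mb.$$

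In other words, $(R^{-1}-U_s)\zeta^{k+1}=U_a\zeta^k+u_\emptyset$.

The truncated sums $\zeta^k_\ell=\sum_{|w|<\ell,\ a(w)<k}z_w$ satisfy $\zeta_\ell^0=0$ and

$$(R^{-1}-U_s)\zeta_\ell^{k+1}=U_a\zeta_\ell^k+u_\emptyset-\sum_{|w|=\ell,\ a(w)\le k}u_w.$$

By (3.4), Lemma 3.1 and induction on $k$, we get $\zeta^N\approx\zeta_\ell^N$. Hence $h-f^N\approx g_N$. Since $\ell$ is arbitrary, Lemma 3.3 completes the proof. □

**Remark 3.1.** In both theorems $N$ is fixed before $n\to\infty$. We make no claim about the convergence of (3.5) on an arbitrary convex set, and its iterates $f^k$ need not be feasible. The lower bound concerns methods that reach $\mathscr K$ through (1.2). A method that reads $A$ can solve the nonsymmetric Kuhn–Tucker system directly.

## 4. Comparisons and examples.

We first bound $r$ by simpler quantities. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $J_s$. Define $\omega_0>0$, $\Psi$ and $q$ by

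$$\sum_j\frac{\omega_0}{\mu_j+\omega_0}=m,\qquad\Psi(x)=\frac1n\sum_j\frac{x^3\mu_j}{(\mu_j+x)^2},\qquad q=\frac{\tau}{1+\sqrt{1+\tau^2}}.$$

The number $q$ is the factor of the Lanczos method of [17] for linear systems. It satisfies $\tilde\lambda=2q/(1+q^2)$.

**Theorem 4.1.** *For every positive definite $J$ and every $0<m<n$,*

$$r\le q\qquad\text{and}\qquad r\le\frac{2\|J_a\|}{\sqrt{\Psi(\omega_0)}}.$$

*Proof.* For complex $v$ we have $|v^*J_av|\le\tau\,v^*J_sv$. Applying (3.1) to $J$ and to $J^t$, and averaging, we obtain

$$|v^*M_av|\le\tau\,v^*(M_s-M_s^2+M_a^2)v.$$

Let $v$ be a unit eigenvector of $M_a$ with eigenvalue $iy$, and put $x=v^*(M_s-M_s^2)v\in(0,\frac14]$. Then

$$2|y|\sqrt x\le|y|\le\tau(x-y^2),$$

which implies $y^2\le q^2x$. Summing over an orthonormal basis of eigenvectors gives $r\le q$.

Since $\Psi(\omega_0)\le\omega_0^2/4$, the second bound is trivial when $\|J_a\|>\omega_0$. Suppose $\|J_a\|\le\omega_0$. The ordered eigenvalues $\mu_j'$ of $G_*$ satisfy

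$$\mu_j\le\mu_j'\le\mu_j+\|J_a\|^2/\omega.$$

From $m=\sum_j\omega/(\mu_j'+\omega)$ we get $\omega\ge\omega_0$. Therefore $\mu_j'+\omega\le2(\mu_j+\omega)$, and

$$m-\|M_s\|_F^2=\sum_j\frac{\omega\mu_j'}{(\mu_j'+\omega)^2}\ge\frac{n\Psi(\omega)}{4\omega^2}.$$

On the other hand, (3.1) and $\|M\|\le1$ give $\|M_a\|_F^2\le n\|J_a\|^2/\omega^2$. The bound follows because $\Psi$ is increasing. □

### 4.1. *A matrix with the same asymmetry in every direction*

Let $n$ be even and $J=I+\tau\Omega$, with $\tau>0$ and $\Omega$ orthogonal and skew-symmetric. Here $M_s=\beta I$, and (1.4), (1.5) become

$$\omega(1+\omega)=\beta\big((1+\omega)^2+\tau^2\big),\qquad r=\sqrt{\frac{\beta}{1-\beta}}\;\frac{\tau}{1+\omega}\le\tau\sqrt{\beta(1-\beta)}.$$

For $\beta=\frac12$ we find

$$\omega=\sqrt{1+\tau^2},\qquad r=q,\qquad\mathcal E_N=q^N\sqrt{\frac{1+q^2}{2}}.$$

So the first bound of Theorem 4.1 is sharp. Moreover, by Theorem 3.5, no family of methods of width at most $n^{1/8}$ can guarantee relative error $c\lambda^N$ on all subspaces with $\lambda<q$ and with $c,\lambda$ independent of $n$ and $N$. This remains true if the guarantee is required only with a fixed positive probability. Since $q>\tilde\lambda/2$, the factor (1.3), as a function of $\tau$ alone, cannot be halved, even by randomized parallel methods.

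For $\beta<\frac12$, the subspace $\mathscr K\cap\Omega\mathscr K$ is nonzero and invariant under $\Omega$. On it the iteration of [18] multiplies the norm of the error by exactly $\tilde\lambda$. Its iteration matrix therefore has spectral radius $\tilde\lambda$ for every such $\beta$, whereas $r\to0$ as $\beta\to0$.

### 4.2. *Test matrices*

The test matrices of [18] have a symmetric part whose eigenvalues are in geometric progression. We use these matrices with the constraints (H). The experiments in [18] differ in that they also include inequalities and construct $b$ from the constraints.

Since $r$ is invariant under scaling of $J$, we take $\|J_s\|=1$ and write $K=K(J_s)$. Let $n\to\infty$ with $K>1$ fixed and $m/n\to\beta\in(0,1)$. The eigenvalues of $J_s$ have limiting density $1/(x\ln K)$ on $[1/K,1]$, and integration gives

$$\omega_0\to\bar\omega=\frac{1-K^{-\beta}}{K^{1-\beta}-1},\qquad\Psi(\omega_0)\to\frac{\bar\omega^3}{\ln K}\Big(\frac1{\bar\omega+1/K}-\frac1{\bar\omega+1}\Big).$$

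As $K\to\infty$, the last expression is asymptotic to $K^{2\beta-2}/\ln K$. For any skew-symmetric parts with a fixed value of $d_{J,J_s}$, Theorem 4.1 gives

$$\limsup_{n\to\infty}r\le(2+o(1))\,K^{1-\beta}\sqrt{\ln K}\;d_{J,J_s},$$

where $o(1)$ refers to $K\to\infty$.

The analysis of [18] guarantees a small convergence factor when $K\,d_{J,J_s}$ is small. With a fraction $\beta$ of random equality constraints, the optimal factor is small as soon as $K^{1-\beta}\sqrt{\ln K}\,d_{J,J_s}$ is small.
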